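\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sph}{\mathbb S}
\newcommand{\He}{\mathsf H}
\newcommand{\T}{\mathsf T}
\newcommand{\bi}{\mathbf i}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{Diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{An inertia law for the multiindices of almost definite multiparameter eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which multiindices of a Hermitian multiparameter eigenvalue problem still belong to a real eigenvalue when the problem is not definite. Let the $m$ equations have sizes $n_1,\ldots,n_m$, let $N=n_1\cdots n_m$, and let the operator determinant have $\kappa$ nonpositive eigenvalues. We show that the multiindex $(i_1,\ldots,i_m)$ occurs whenever $\kappa<\prod_k\min\{i_k,n_k+1-i_k\}$, and that this threshold is exact for all sizes and all multiindices. If the operator determinant is invertible, its signature is the sum of the degrees of the functions in Eisenmann's Newton method. In this case we deduce that at least $|1-2\kappa/N|^mN$ multiindices occur, and that at most $(2+o(1))\kappa$ are missing for fixed $m$ and $\kappa/N\to0$. Diagonal examples show that the exponent $m$ and the constant $2$ are optimal, and that the one-parameter lower bound $N-2\kappa$ fails for every $m\ge2$.
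\end{abstract}

\section{Introduction}

Let $A_{k\ell}\in\C^{n_k\times n_k}$ be Hermitian matrices for $k=1,\ldots,m$ and $\ell=0,\ldots,m$. The \emph{multiparameter eigenvalue problem} (MEP) asks for $\lambda\in\C^m$ and unit vectors $u_k\in\C^{n_k}$ with
\begin{equation}\label{eq:MEP}
 B_k(\lambda)u_k=0,\qquad B_k(\lambda)=A_{k0}+\lambda_1A_{k1}+\ldots+\lambda_mA_{km},\qquad k=1,\ldots,m.
\end{equation}
A real eigenvalue $\lambda$ has the \emph{multiindex} $\bi=(i_1,\ldots,i_m)$ if the $i_k$-th largest eigenvalue of $B_k(\lambda)$ vanishes for every $k$. We then call $\bi$ \emph{attained}. There are $N=n_1\cdots n_m$ possible multiindices, and $N$ is also the size of the Hermitian \emph{operator determinant}
\[
 \Delta=\sum_{\pi}\sign(\pi)\,A_{1\pi(1)}\otimes\ldots\otimes A_{m\pi(m)},
\]
where $\pi$ runs over the permutations of $\{1,\ldots,m\}$. The MEP is right definite if $\Delta$ is positive definite. In that case each multiindex belongs to exactly one eigenvalue; see \cite[Theorems 1.4.1 and 4.4.1]{Volkmer}.

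Eisenmann~\cite{Eisenmann} turned this correspondence into an algorithm. For each multiindex he applies a semismooth Newton method to a function $F_\bi\colon\R^m\to\R^m$ whose zeros are the eigenvalues of that multiindex, so that no matrix of size $N$ is needed. In \cite[Section 6]{Eisenmann} he proposes to use the method for problems that are only almost definite, and points out that existence and uniqueness of the targeted eigenvalues are then unknown. A related suggestion for two parameters appears in~\cite{EN}. In this work, we determine how far the correspondence extends in terms of the number $\kappa$ of nonpositive eigenvalues of $\Delta$.

The closest earlier results are the inertia laws of Nakatsukasa and Noferini~\cite{NN} for $m=1$. They apply the intermediate value theorem to the eigenvalue curves of a Hermitian pencil. This argument shows that every index $i$ with $\kappa<i\le N-\kappa$ is attained, so at least $N-2\kappa$ indices occur. For $m\ge2$ and invertible $\Delta$, their laws can be applied to the associated pencils of size $N$, and give at least $N-2\kappa$ real eigenvalues counted with multiplicity. This says nothing about multiindices, as many eigenvalues may share one.

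For several parameters, degree theory is an established tool for proving existence under definiteness assumptions; see e.g.,~\cite{Binding80} and \cite[Chapter 1]{Volkmer}. The relation between such assumptions and the existence and uniqueness of indexed eigenvalues is studied in~\cite{Binding84,BV}. Further existence conditions for two parameters are given in~\cite{BBT}, and elliptic problems, which need not be definite, are treated in~\cite{BS}. For diagonal matrices, an eigenvalue with a prescribed multiindex is dual to an uneven ham sandwich cut. Such cuts are known to exist under separation assumptions~\cite{BHJ,Breuer,BHHSW}. We are not aware of earlier bounds in terms of $\kappa$ on the attained multiindices of~\eqref{eq:MEP} for $m\ge2$.

Our first result concerns a single multiindex. After the preparations in Section~\ref{sec:prelim}, we show in Section~\ref{sec:existence} that $\bi$ is attained whenever
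\begin{equation}\label{eq:depth}
 \kappa<\delta(\bi):=\prod_{k=1}^m\min\{i_k,\,n_k+1-i_k\}.
\end{equation}
Our second result concerns the number $R$ of attained multiindices, and assumes that $\Delta$ is invertible. In Section~\ref{sec:inertia} we prove that the degrees of the functions $F_\bi$ add up to the signature of $\Delta$. For $m\ge2$, a discrete isoperimetric inequality then gives
\[
 R\ge\Bigl|1-\frac{2\kappa}N\Bigr|^mN
 \qquad\text{and, if $\kappa\le N/2$,}\qquad
 R\ge N-2\kappa-N\Bigl(\frac{2(m-1)\kappa}{N}\Bigr)^{\frac m{m-1}}.
\]
For fixed $m$ and $\kappa/N\to0$, it follows that all but $(4+o(1))\kappa$ multiindices belong to exactly one eigenvalue.

Section~\ref{sec:examples} contains the examples that limit these results. For all sizes and every $\bi$, existence can fail at $\kappa=\delta(\bi)$. If $N>1$, uniqueness can fail already at $\kappa=1$. The exponent $m$ in the first bound on $R$ is optimal for every $m$, and for $m=2$ there are infinitely many indefinite cases of equality. The constants $2$ and $4$ are optimal as well. The last term of the second bound cannot be dropped for any $m\ge2$, and it has the right order for $m=2$.

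\section{Almost definite multiparameter eigenvalue problems}\label{sec:prelim}

All matrices $A_{k\ell}$ are Hermitian, and eigenvalues of matrices are counted with multiplicity. We write $\varepsilon_i(H)$ for the $i$-th largest eigenvalue of a Hermitian matrix $H$. Its signature $\sig H$ is the number of positive minus the number of negative eigenvalues. Thus $\sig\Delta=N-2\kappa$ if $\Delta$ is invertible. The leading part of $B_k$ is denoted by
\[
 C_k(\theta)=\theta_1A_{k1}+\ldots+\theta_mA_{km}.
\]

\begin{definition}
For $\bi\in\mathcal I=\{1,\ldots,n_1\}\times\ldots\times\{1,\ldots,n_m\}$, the functions $F_\bi,G_\bi\colon\R^m\to\R^m$ are
\[
 F_\bi(\lambda)=\bigl(\varepsilon_{i_k}(B_k(\lambda))\bigr)_{k=1}^m,\qquad
 G_\bi(\theta)=\bigl(\varepsilon_{i_k}(C_k(\theta))\bigr)_{k=1}^m.
\]
We let $R$ be the number of $\bi\in\mathcal I$ for which $F_\bi$ has a zero, and $U$ the number for which it has exactly one zero.
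\end{definition}

A real eigenvalue $\lambda$ has $\prod_k\dim\ker B_k(\lambda)$ multiindices. Right definite problems satisfy $R=U=N$. The matrix $\Delta$ is linked to the individual equations by the identity
\begin{equation}\label{eq:form}
 (v_1\otimes\ldots\otimes v_m)^\He\Delta\,(u_1\otimes\ldots\otimes u_m)=\det\bigl[v_k^\He A_{k\ell}u_k\bigr]_{k,\ell=1}^m .
\end{equation}
Let $\Delta_\ell$ be the operator determinant in which $A_{k\ell}$ is replaced by $-A_{k0}$ for all $k$. It is Hermitian as well. We use the following classical result.

\begin{theorem}[{\cite[Chapter 6]{Atkinson}}]\label{thm:atkinson}
Let $\Delta$ be invertible. Then the matrices $\Gamma_\ell=\Delta^{-1}\Delta_\ell$ commute, and for every $\lambda\in\C^m$
\[
 \bigcap_{\ell=1}^m\ker(\Gamma_\ell-\lambda_\ell I)=\ker B_1(\lambda)\otimes\ldots\otimes\ker B_m(\lambda).
\]
\end{theorem}

We also use the basic properties of the Brouwer degree, and Borsuk's theorem: an odd continuous map from the unit ball of $\R^m$ to $\R^m$ without zeros on the sphere $\Sph^{m-1}$ has odd degree; see e.g.,~\cite[Chapter 1]{Deimling}. If $G_\bi$ has no zero on $\Sph^{m-1}$, we let $d_\bi$ be its degree on the unit ball with respect to $0$, and say that $d_\bi$ is defined. This integer does not depend on the matrices $A_{k0}$.

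\begin{lemma}\label{lem:degree}
If $d_\bi$ is defined, then every sufficiently large ball around $0$ contains all zeros of $F_\bi$, and $F_\bi$ has degree $d_\bi$ on it. In particular, $\bi$ is attained if $d_\bi\ne0$. If $\Delta$ is invertible, then all $d_\bi$ are defined, and they are unchanged by sufficiently small Hermitian perturbations of the $A_{k\ell}$.
\end{lemma}

\begin{proof}
The function $G_\bi$ is continuous and positively homogeneous. Hence $\|G_\bi(\theta)\|\ge c\|\theta\|$ for some $c>0$ if $d_\bi$ is defined. By Weyl's inequality, the $k$-th component of $F_\bi-G_\bi$ is bounded by $\|A_{k0}\|$. The zeros of all convex combinations of $F_\bi$ and $G_\bi$ therefore lie in one bounded set, and the first claim follows from homotopy invariance.

Suppose that $G_\bi(\theta)=0$ with $\theta\neq0$, and choose unit vectors $u_k\in\ker C_k(\theta)$. For all $v_1,\ldots,v_m$, the matrix on the right of~\eqref{eq:form} has $\theta$ in its kernel. Hence $\Delta(u_1\otimes\ldots\otimes u_m)=0$, and $\Delta$ is singular. Finally, by Weyl's inequality a small perturbation of the matrices changes $G_\bi$ uniformly little on the unit ball, which preserves the degree.
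\end{proof}

We only consider the inhomogeneous problem. In~\cite{Eisenmann}, definiteness of the homogeneous problem is measured with respect to a vector $\mu\in\Sph^m$. A rotation of $(\lambda_0,\ldots,\lambda_m)$ reduces this to $\mu=(1,0,\ldots,0)$. Our results then apply to the operator determinant belonging to $\mu$ and to the eigenvalues with $\mu^\T\lambda>0$.

\section{Existence of an eigenvalue with a given multiindex}\label{sec:existence}

Let $\bi^*=(n_1+1-i_1,\ldots,n_m+1-i_m)$ be the reflected multiindex. Since $C_k(-\theta)=-C_k(\theta)$, we have
\begin{equation}\label{eq:reflect}
 G_{\bi^*}(\theta)=-G_\bi(-\theta).
\end{equation}
As in the proof of the ham sandwich theorem, we obtain existence from an odd map. Here it is the mean of $G_\bi$ and $G_{\bi^*}$. The next lemma shows that a zero on the way to this map forces many nonpositive eigenvalues of $\Delta$.

\begin{lemma}\label{lem:isotropic}
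If $(1-t)G_\bi(\theta)+tG_{\bi^*}(\theta)=0$ for some $\theta\in\Sph^{m-1}$ and $t\in[0,1]$, then $\kappa\ge\delta(\bi)$.
\end{lemma}

\begin{proof}
Fix $k$ and let $r_k=\min\{i_k,n_k+1-i_k\}$. The assumption implies
\[
 \varepsilon_j(C_k(\theta))\ge0\ge\varepsilon_{n_k+1-j}(C_k(\theta))\qquad\text{for }j=1,\ldots,r_k.
\]
Let $w_1,\ldots,w_{n_k}$ be orthonormal eigenvectors of $C_k(\theta)$ in the order of decreasing eigenvalues. For each $j\le r_k$, the span of $w_j$ and $w_{n_k+1-j}$ contains a unit vector $z_j$ with $z_j^\He C_k(\theta)z_j=0$. This includes the case $j=n_k+1-j$, in which the eigenvalue is zero. These $r_k$ spans are mutually orthogonal and invariant under $C_k(\theta)$. Hence $z_1,\ldots,z_{r_k}$ span a space $V_k$ of dimension $r_k$ with
\[
 v^\He C_k(\theta)u=0\qquad\text{for all }u,v\in V_k.
\]

If $u_k,v_k\in V_k$ for all $k$, the matrix on the right of~\eqref{eq:form} has $\theta$ in its kernel. By sesquilinearity, $x^\He\Delta x=0$ for all $x\in V_1\otimes\ldots\otimes V_m$. This space has dimension $\delta(\bi)$. It intersects the positive spectral subspace of $\Delta$ trivially, and the latter has dimension $N-\kappa$. Thus $\delta(\bi)\le\kappa$.
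\end{proof}

\begin{theorem}\label{thm:existence}
Let the operator determinant of the Hermitian MEP~\eqref{eq:MEP} have $\kappa$ nonpositive eigenvalues. If $\delta(\bi)>\kappa$, then $d_\bi$ is defined and odd, and there is a real eigenvalue of multiindex $\bi$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:isotropic}, the homotopy $(1-t)G_\bi+tG_{\bi^*}$ has no zero on $\Sph^{m-1}$. At $t=\frac12$ it is an odd map by~\eqref{eq:reflect}. Borsuk's theorem shows that $d_\bi$ is odd, and Lemma~\ref{lem:degree} gives the eigenvalue.
\end{proof}

The theorem does not require $\Delta$ to be invertible. It confines the missing multiindices to hyperbolic crosses at the $2^m$ corners of $\mathcal I$. For example, if $\kappa=1$, only the extreme multiindices in $\{1,n_1\}\times\ldots\times\{1,n_m\}$ can be missing.

If all $n_k$ are odd, there is a \emph{central} multiindex with $\bi=\bi^*$. For it, $G_\bi$ itself is odd. By Lemma~\ref{lem:degree} and Borsuk's theorem, it is attained whenever $\Delta$ is invertible.

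\section{An inertia law}\label{sec:inertia}

We now count the attained multiindices. For this, we require a statement about general position. Let $H_1,\ldots,H_p$ be smooth Hermitian matrix functions on a manifold $X$ of dimension $p$. A \emph{common singular point} is an $x\in X$ at which all $H_k(x)$ are singular. We call it \emph{simple} if all kernels are one-dimensional and the $p$ eigenvalues that vanish at $x$, which are then smooth near $x$, have linearly independent differentials at $x$.

\begin{lemma}\label{lem:generic}
\leavevmode
\begin{enumerate}
\item[(i)] Fix the $A_{k\ell}$ with $\ell\ge1$. For almost all Hermitian $A_{10},\ldots,A_{m0}$, every common singular point of $B_1,\ldots,B_m$ in $\R^m$ is simple.
\item[(ii)] Let $m\ge2$. For almost all Hermitian $(A_{k\ell})_{k,\ell=1}^m$ and every $k$, every common singular point of $(C_j)_{j\ne k}$ in $\Sph^{m-1}$ is simple.
\end{enumerate}
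\end{lemma}

\begin{proof}
The Hermitian matrices with a kernel of dimension $c$ form a submanifold of real codimension $c^2$, given locally by the vanishing of a $c\times c$ Schur complement. For $c=1$, the simple eigenvalue near zero is a local defining function.

In both cases we have $p=\dim X$ matrix functions. For each fixed $x\in X$, the tuple $(H_1(x),\ldots,H_p(x))$ is a surjective affine function of the matrices that are varied. In (ii) this holds because $\theta\ne0$. The parametric transversality theorem \cite[Chapter 2, \S3]{GP} therefore applies. For almost all choices, the map $x\mapsto(H_1(x),\ldots,H_p(x))$ is transversal to each of the finitely many products of the above submanifolds with kernel dimensions $c_1,\ldots,c_p\ge1$. If some $c_k\geq2$, the product has codimension larger than $p$, so it is not met. If all $c_k=1$, transversality is the required independence of the differentials.
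\end{proof}

The next theorem expresses the signature of $\Delta$ through functions that only involve matrices of the sizes $n_k$. It is in the spirit of the signature formula of Eisenbud and Levine~\cite{EL} for the degree of a single map.

\begin{theorem}\label{thm:signature}
Let the MEP~\eqref{eq:MEP} be Hermitian with invertible $\Delta$. Then
\[
 \sig\Delta=\sum_{\bi\in\mathcal I}d_\bi .
\]
\end{theorem}

\begin{proof}
Neither side depends on the $A_{k0}$, so we choose them as in Lemma~\ref{lem:generic}(i). By Theorem~\ref{thm:atkinson} there are finitely many eigenvalues. Let $\Lambda$ be the set of real ones. Each $\lambda\in\Lambda$ has exactly one multiindex $\bi$, and its joint eigenspace is spanned by one vector $x_\lambda=u_1\otimes\ldots\otimes u_m$. The formula for the derivative of a simple eigenvalue gives $F_\bi'(\lambda)=[u_k^\He A_{k\ell}u_k]_{k,\ell=1}^m$. By~\eqref{eq:form} and simplicity,
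\[
 x_\lambda^\He\Delta x_\lambda=\det F_\bi'(\lambda)\ne0.
\]
Lemma~\ref{lem:degree} now yields
\begin{equation}\label{eq:sumtypes}
 \sum_{\bi\in\mathcal I}d_\bi=\sum_{\lambda\in\Lambda}\sign\bigl(x_\lambda^\He\Delta x_\lambda\bigr).
\end{equation}
For $\lambda,\lambda'\in\Lambda$ we have $\lambda_\ell\,x_\lambda^\He\Delta x_{\lambda'}=x_\lambda^\He\Delta_\ell x_{\lambda'}=\lambda'_\ell\,x_\lambda^\He\Delta x_{\lambda'}$. Hence the vectors $x_\lambda$ are mutually $\Delta$-orthogonal. The form $\Delta$ is nondegenerate on their span, and its signature there is~\eqref{eq:sumtypes}.

Let $Y$ be the $\Delta$-orthogonal complement of this span. It is a direct complement on which $\Delta$ is nondegenerate. It remains to show that the signature on $Y$ is zero. The space $Y$ is invariant under each $\Gamma_\ell$, because $x_\lambda^\He\Delta\Gamma_\ell y=\lambda_\ell\,x_\lambda^\He\Delta y$. It contains none of the $x_\lambda$, so all joint eigenvectors in $Y$ belong to nonreal eigenvalues.

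Choose $c\in\R^m$ with $c^\T\lambda\notin\R$ for all nonreal eigenvalues $\lambda$, and set $\Gamma=\sum_\ell c_\ell\Gamma_\ell$. By commutativity, every eigenspace of $\Gamma|_Y$ contains a joint eigenvector. Thus $\Gamma|_Y$ has no real eigenvalue, and the Hermitian form
\[
 \sum_{\ell=1}^m c_\ell\Delta_\ell-t\Delta=\Delta(\Gamma-tI)
\]
is nondegenerate on $Y$ for all $t\in\R$. Its signature on $Y$ is therefore constant. Letting $t\to\pm\infty$ shows that $-\Delta$ and $\Delta$ have the same signature on $Y$, which must be zero.
\end{proof}

For $m=2$ the theorem has a geometric reading. As $\theta$ runs around the unit circle, the numbers of positive eigenvalues of $C_1(\theta)$ and $C_2(\theta)$ trace a closed lattice path in $[0,n_1]\times[0,n_2]$. Its winding number around $(i_1-\frac12,i_2-\frac12)$ is $d_\bi$, and so $\sig\Delta$ is the signed area that it encloses. This suggests an isoperimetric argument.

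\subsection{The number of attained multiindices}

For $m=1$ we have $|d_\bi|\le1$, and Theorem~\ref{thm:signature} gives $R\ge|\sig\Delta|$. For $m\ge2$, single degrees can be large. B\'ezout's theorem limits how often this happens. We write $\pi_k$ for the projection that deletes the $k$-th coordinate.

\begin{lemma}\label{lem:bezout}
Let $m\ge2$ and let $\Delta$ be invertible. Then for $k=1,\ldots,m$
\[
 \sum_{\bi'\in\pi_k\mathcal I}\ \max_{\pi_k\bi=\bi'}|d_\bi|\le\frac N{n_k}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:degree} we may perturb the matrices so that the conclusion of Lemma~\ref{lem:generic}(ii) holds. Let $Z\subset\Sph^{m-1}$ be the set of common singular points of $(C_j)_{j\ne k}$. At a point of $Z$, the differential of $\det C_j$ is a nonzero multiple of the differential of the vanishing eigenvalue of $C_j$. Hence the $m-1$ homogeneous polynomials $\det C_j$, $j\ne k$, have linearly independent gradients there. Each antipodal pair in $Z$ is thus an isolated common zero in complex projective $(m-1)$-space. By B\'ezout's theorem there are at most $\prod_{j\ne k}n_j$ isolated common zeros, and so $|Z|\le2N/n_k$.

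Since the kernels are one-dimensional, $Z$ is the disjoint union of the sets
\[
 Z(\bi')=\{\theta\in\Sph^{m-1}\colon\varepsilon_{i_j}(C_j(\theta))=0\text{ for all }j\ne k\},\qquad\bi'=(i_j)_{j\ne k}.
\]
Let $\pi_k\bi=\bi'$. The number $d_\bi$ is the degree of $g=G_\bi/\|G_\bi\|\colon\Sph^{m-1}\to\Sph^{m-1}$, and
\[
 Z(\bi')=g^{-1}(e_k)\cup g^{-1}(-e_k).
\]
Use $\pi_k$ as a chart near $\pm e_k$. Near a point of $Z(\bi')$, the map $\pi_k\circ g$ is the local diffeomorphism $\theta\mapsto(\varepsilon_{i_j}(C_j(\theta)))_{j\ne k}$ multiplied by a positive continuous function. Its local degree is therefore $\pm1$. The degree of $g$ is the sum of the local degrees over either of the two preimages, so each preimage has at least $|d_\bi|$ points. Hence $2|d_\bi|\le|Z(\bi')|$ for every value of $i_k$. Summing over $\bi'$ proves the claim.
\end{proof}

The Loomis--Whitney inequality~\cite{LW} states that $|S|^{m-1}\le\prod_{k=1}^m|\pi_kS|$ for every finite $S\subset\mathbb Z^m$. We apply it to the level sets of $|d_\bi|$, as in the usual passage from an isoperimetric inequality to a Sobolev inequality.

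\begin{theorem}\label{thm:count}
Let $m\ge2$ and let the MEP~\eqref{eq:MEP} be Hermitian with invertible $\Delta$. Set $s=\sig\Delta/N=1-2\kappa/N$. Then
\begin{equation}\label{eq:power}
 R\ge|s|^mN.
\end{equation}
If $\kappa\le N/2$, then also
\begin{equation}\label{eq:linear}
 R\ge N-2\kappa-E,\qquad E=N\Bigl(\frac{2(m-1)\kappa}N\Bigr)^{\frac m{m-1}}.
\end{equation}
\end{theorem}

\begin{proof}
For $\nu=1,2,\ldots$ define
\[
 S_\nu=\{\bi\in\mathcal I\colon|d_\bi|\ge\nu\},\qquad a_\nu=\frac{|S_\nu|}N,\qquad b_{\nu k}=\frac{|\pi_kS_\nu|}{N/n_k}.
\]
Lemma~\ref{lem:degree} gives $R\ge a_1N$, Theorem~\ref{thm:signature} gives $|s|\le\sum_\nu a_\nu$, and Lemma~\ref{lem:bezout} states that $\sum_\nu b_{\nu k}\le1$ for every $k$.

Let $p=(m-1)/m$. Since $\prod_k(N/n_k)=N^{m-1}$, the Loomis--Whitney inequality and the inequality of arithmetic and geometric means yield
\[
 a_\nu^{p}\le\Bigl(\prod_{k=1}^mb_{\nu k}\Bigr)^{1/m}\le\frac1m\sum_{k=1}^mb_{\nu k}.
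\]
Hence $\sum_\nu a_\nu^p\le1$. The sequence $a_\nu$ is nonincreasing, and therefore
\[
 |s|\le\sum_\nu a_\nu\le a_1^{1/m}\sum_\nu a_\nu^p\le a_1^{1/m}.
\]
This proves~\eqref{eq:power}. If $s\ge0$, it also gives $a_1^p\ge s^{m-1}\ge1-2(m-1)\kappa/N$ by Bernoulli's inequality. Consequently,
\[
 s-a_1\le\sum_{\nu\ge2}a_\nu\le\Bigl(\sum_{\nu\ge2}a_\nu^p\Bigr)^{1/p}\le(1-a_1^p)^{1/p}\le\frac EN,
\]
and~\eqref{eq:linear} follows.
\end{proof}

For fixed $m$ we have $E=o(\kappa)$ as $\kappa/N\to0$. If $2(m-1)\kappa<N^{1/m}$, then $E<1$, and the one-parameter bound $R\ge N-2\kappa$ holds without correction. For Newton's method we obtain the following consequence.

\begin{corollary}\label{cor:newton}
Let $m\ge2$, let $\Delta$ be invertible and let $\kappa\le N/2$. Then $F_\bi$ has exactly one zero for all but at most $4\kappa+2E$ multiindices. For almost all Hermitian $A_{10},\ldots,A_{m0}$, Newton's method for $F_\bi$ converges locally quadratically to each of these zeros.
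\end{corollary}

\begin{proof}
The number of pairs $(\lambda,\bi)$ with $F_\bi(\lambda)=0$ is the sum of $\prod_k\dim\ker B_k(\lambda)$ over all real eigenvalues. By Theorem~\ref{thm:atkinson} it is at most $N$, since distinct joint eigenspaces form a direct sum. Hence $U+2(R-U)\le N$, and~\eqref{eq:linear} gives
\[
 N-U\le2(N-R)\le4\kappa+2E.
\]
In the situation of Lemma~\ref{lem:generic}(i), each $F_\bi$ is smooth near its zeros and has an invertible Jacobian there. This implies local quadratic convergence.
\end{proof}

\section{Examples}\label{sec:examples}

All our examples are real and diagonal. Write $\sigma=\lambda_1+\ldots+\lambda_m$, and let the $j$-th diagonal entry of $B_k(\lambda)$ be
\[
 \eta_{kj}(\lambda_k+\alpha_{kj}\sigma+\beta_{kj}),\qquad\eta_{kj}\in\{-1,1\}.
\]
Then $\Delta$ is diagonal. By~\eqref{eq:form} and the formula for the determinant of a rank-one update, its entry in position $(j_1,\ldots,j_m)$ is
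\begin{equation}\label{eq:diagonal}
 \eta_{1j_1}\cdots\eta_{mj_m}\bigl(1+\alpha_{1j_1}+\ldots+\alpha_{mj_m}\bigr).
\end{equation}
An example can be \emph{extended} by a new parameter $\lambda_{m+1}$ that occurs only in the new equation with $B_{m+1}=\lambda_{m+1}I_n+\diag(1,\ldots,n)$. This replaces $\Delta$ by $\Delta\otimes I_n$ and multiplies each of $N$, $\kappa$, $R$ and $U$ by $n$.

Missing multiindices are not an effect of the diagonal structure. If $\Delta$ is invertible and $\bi$ is not attained, the proof of Lemma~\ref{lem:degree} gives $\|F_\bi(\lambda)\|\ge c(1+\|\lambda\|)$ for some $c>0$. By Weyl's inequality, $\bi$ then stays missing under all sufficiently small Hermitian perturbations, and these also preserve $\kappa$.

\subsection{Loss of existence and uniqueness}

We first show that the threshold~\eqref{eq:depth} is exact.

\begin{theorem}\label{thm:missing}
For all $m$, all sizes $n_1,\ldots,n_m$ and every $\bi\in\mathcal I$, there is a real diagonal MEP with $\kappa=\delta(\bi)$ that has no eigenvalue of multiindex $\bi$. Unless $\bi$ is central, $\Delta$ can be chosen invertible.
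\end{theorem}

\begin{proof}
Replacing $B_k$ by $-B_k$ reflects the $k$-th component of all multiindices and changes the sign of $\Delta$. Replacing $\lambda_1$ by $-\lambda_1$ restores this sign and preserves the set of attained multiindices. We may thus assume $i_k\le(n_k+1)/2$ for all $k$.

Let $c$ be the number of $k$ with $n_k=2i_k-1$. Set $\tau=1/m$ if $c=m$, and $\tau=2/(2m-1)$ otherwise. In both cases
\[
 \tau(m-1)<1\le\tau m\qquad\text{and}\qquad\tau c\le1.
\]
With $y=\tau\sigma-1$, define
\[
 B_k(\lambda)=\diag\bigl((\lambda_k-y)I_{i_k},\ \lambda_kI_{n_k-i_k}\bigr).
\]
By~\eqref{eq:diagonal}, the entries of $\Delta$ are $1-\tau q$, where $q$ counts the $k$ for which $j_k$ lies in the first block. They are nonpositive exactly when $q=m$. Hence $\kappa=\prod_ki_k=\delta(\bi)$, and no entry vanishes if $c<m$.

Suppose that $F_\bi(\lambda)=0$. If $n_k=2i_k-1$, the $i_k$-th largest entry of $B_k(\lambda)$ is $\lambda_k-y$, so $\lambda_k=y$. If $n_k\ge2i_k$, it is $\max\{\lambda_k-y,\lambda_k\}$, so $\lambda_k=\min\{y,0\}$. Summation gives
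\[
 1+y=\tau\sigma=\tau\bigl(cy+(m-c)\min\{y,0\}\bigr).
\]
For $y\le0$ this reads $1=(\tau m-1)y\le0$. For $y>0$ it reads $1=(\tau c-1)y\le0$. Both are impossible.
\end{proof}

The exception for the central multiindex is necessary by the remark at the end of Section~\ref{sec:existence}. For uniqueness, a large value of $\delta(\bi)$ is of no help.

\begin{proposition}\label{prop:nonunique}
For all sizes with $N>1$ and every $\bi\in\mathcal I$, there is a real diagonal MEP with invertible $\Delta$ and $\kappa=1$ that has at least two eigenvalues of multiindex $\bi$.
\end{proposition}

\begin{proof}
Let $\tau=2/(2m-1)$ and
\[
 B_k(\lambda)=\lambda_kI_{n_k}+\diag\bigl(-\tau\sigma,\ I_{i_k-1},\ -I_{n_k-i_k}\bigr).
\]
By~\eqref{eq:diagonal}, one entry of $\Delta$ is negative and all others are positive. The $k$-th component of $F_\bi$ is $\lambda_k+\varphi_k(\sigma)$, where $\varphi_k(\sigma)$ is the number $-\tau\sigma$, cut off above at $1$ if $i_k>1$ and below at $-1$ if $i_k<n_k$. Through $\lambda_k=-\varphi_k(\sigma)$, the zeros of $F_\bi$ correspond to the zeros of the scalar function $f(\sigma)=\sigma+\sum_k\varphi_k(\sigma)$.

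Near $0$ we have $f(\sigma)=(1-\tau m)\sigma$, so $0$ is a zero with negative slope. If $i_k<n_k$ for some $k$, then $f(\sigma)\ge(1-\tau(m-1))\sigma-1$ for $\sigma>0$, and $f$ also has a positive zero. In the same way, it has a negative zero if $i_k>1$ for some $k$. Since $N>1$, at least one of these cases occurs.
\end{proof}

\subsection{Problems with few attained multiindices}

The next example shows that the exponent in~\eqref{eq:power} is optimal. The arrangement of linear factors is borrowed from the extremal examples for the index of polynomial vector fields, where the number $w_0$ below is known as the Petrovskii number; see~\cite{Arnold,Khovanskii}. We place the factors on a diagonal with alternating signs. This forces all eigenvalues to have the same multiindices.

\begin{theorem}\label{thm:few}
Let $m\ge2$ and $r\ge1$, and let $a\ge3$ be odd. There is a real diagonal MEP with $n_1=\ldots=n_m=ar$ and invertible $\Delta$ such that
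\[
 R=\frac N{a^m}\qquad\text{and}\qquad\frac1{2a\sqrt m}\le s\le\frac1a .
\]
In particular, $R\le(2\sqrt m\,s)^mN$. For $m=2$ we have $s=1/a$, and equality holds in~\eqref{eq:power}.
\end{theorem}

\begin{proof}
Write $a=2h+1$ and $y=1-\sigma$. Let $B_k(\lambda)$ have the diagonal entries
\begin{equation}\label{eq:alternating}
 (-1)^j(\lambda_k-2jy),\qquad j=-h,\ldots,h,
\end{equation}
each repeated $r$ times. By~\eqref{eq:diagonal}, the entries of $\Delta$ are
\begin{equation}\label{eq:entries}
 (-1)^q(1+2q)\ne0,\qquad q=j_1+\ldots+j_m .
\end{equation}
Let $w_q$ be the number of tuples in $\{-h,\ldots,h\}^m$ with sum $q$. Since $w_q=w_{-q}$, the contributions of $q$ and $-q$ to the signature cancel for $q\ge1$. Hence $\sig\Delta=r^mw_0$ and $s=w_0/a^m$.

The eigenvalues are the solutions of $\lambda_k=2j_ky$, $k=1,\ldots,m$, for the tuples $(j_1,\ldots,j_m)$. Each tuple gives one solution, with $y=1/(1+2q)\ne0$. At this point the numbers~\eqref{eq:alternating} equal $2y(-1)^j(j_k-j)$. After deleting the zero at $j=j_k$, the remaining $2h$ numbers alternate in sign. Thus $B_k(\lambda)$ has $hr$ positive, $r$ zero and $hr$ negative eigenvalues. The attained multiindices are exactly those with $hr<i_k\le(h+1)r$ for all $k$, and $R=r^m=N/a^m$.

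It remains to estimate $w_0$. Clearly $w_0\le a^{m-1}$, with equality for $m=2$. The sequence $(w_q)$ is a convolution of symmetric unimodal sequences, so $w_0$ is its largest term. For a uniformly random tuple, $q$ has mean $0$ and variance $v=m(a^2-1)/12$. By Chebyshev's inequality, at least three quarters of all tuples satisfy $|q|<2\sqrt v$. This range contains at most
\[
 4\sqrt v+1\le\Bigl(\frac2{\sqrt3}+\frac13\Bigr)a\sqrt m<\frac32a\sqrt m
\]
integers. Hence $w_0/a^m\ge1/(2a\sqrt m)$.
\end{proof}

Letting $a\to\infty$, we see that for fixed $m$ there is no bound $R\ge c|s|^\gamma N$ with $c>0$ and $\gamma<m$. For $r=1$, the problem has $N$ distinct real eigenvalues, and all of them have the same multiindex. The smallest instance has $m=2$ and $3\times3$ matrices, with $N-2\kappa=3$ and $R=1$.

\subsection{Problems close to definiteness}

Finally, we consider small ratios $\kappa/N$. The first part of the next proposition shows that the constants $2$ in~\eqref{eq:linear} and $4$ in Corollary~\ref{cor:newton} are optimal. The second part shows that the bound $R\ge N-2\kappa$ fails for arbitrarily small ratios.

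\begin{proposition}\label{prop:close}
For every $m\ge2$, each of the following occurs for real diagonal MEPs with invertible $\Delta$ and arbitrarily small $\kappa/N>0$:
\begin{enumerate}
\item[(i)] $R=N-2\kappa$ and $U=N-4\kappa$;
\item[(ii)] $R\le N-2\kappa-\kappa^2/(2N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both statements and the ratio $\kappa/N$ are preserved when an example is extended. It is thus enough to use one parameter for (i) and two for (ii).

For (i), let $n\ge4$ and
\[
 B_1(\lambda)=\diag(\lambda-1,\,-\lambda,\,\lambda,\,\lambda+1,\ldots,\lambda+n-3),
\]
so that $N=n$ and $\kappa=1$. The eigenvalue $1$ has index $n-1$. The eigenvalue $0$ has the indices $n-2$ and $n-1$. For $j=1,\ldots,n-3$, the eigenvalue $-j$ has index $n-1-j$. Hence the indices $1$ and $n$ are missing, $n-2$ and $n-1$ occur twice, and all others occur once.

For (ii), take $m=2$ and $h=1$ in~\eqref{eq:alternating}. Repeat the entries with $j=-1,0,1$ exactly $r$, $r$ and $t$ times, respectively, where $t\ge r\ge1$. By~\eqref{eq:entries}, the negative entries of $\Delta$ belong to the pairs $(-1,-1)$, $(0,1)$ and $(1,0)$. Therefore
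\[
 N=(2r+t)^2,\qquad\kappa=r^2+2rt,\qquad N-2\kappa=t^2+2r^2 .
\]
As in the proof of Theorem~\ref{thm:few}, at an eigenvalue one of the three blocks of $B_k(\lambda)$ vanishes and the other two have opposite signs. Each block has size at least $r$, so $r<i_k\le r+t$ for $k=1,2$. Hence $R\le t^2=N-2\kappa-2r^2$. Since $\kappa\le2r\sqrt N$, we have $2r^2\ge\kappa^2/(2N)$. The ratio $\kappa/N$ tends to zero as $t/r\to\infty$.
\end{proof}

For $m=2$, the correction in~\eqref{eq:linear} is $E=4\kappa^2/N$. It is therefore optimal up to a factor of at most $8$.

\section{Conclusion and outlook}

We have related the multiindices of a Hermitian MEP to the inertia of its operator determinant. A prescribed multiindex $\bi$ is guaranteed to have an eigenvalue up to $\kappa=\delta(\bi)-1$ and no further. For invertible $\Delta$, fixed $m$ and small $\kappa/N$, all but about $4\kappa$ multiindices still identify a single eigenvalue. These can be targeted by the method of~\cite{Eisenmann}. We have only shown its local convergence, for generic $A_{k0}$, and make no claim about global convergence.

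Two quantitative gaps remain for $m\ge3$. The lower bound~\eqref{eq:power} and the estimate in Theorem~\ref{thm:few} have the same exponent, but differ by the factor $(2\sqrt m)^m$. In particular, we do not know whether $N-R\le C\kappa$ holds for invertible $\Delta$ with a constant $C$ independent of $m$, whereas~\eqref{eq:power} gives $C=2m$. Moreover, the correction in~\eqref{eq:linear} has order $N(\kappa/N)^{m/(m-1)}$, while our examples only require order $N(\kappa/N)^2$.

\end{document}
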